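# A Strongly Convex Polynomial on a Polytope in $R^n$ Hides $2n+5$ Euclidean Norms, Whatever Its Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a polynomial in $n$ variables whose Hessian is positive definite on a polytope $X$. We show that the epigraph of $f$ over $X$ is exactly the projection of a set defined by linear inequalities and $2n+5$ Euclidean norm inequalities. The numbers of auxiliary variables and of linear inequalities depend on $f$ and $X$, but the number of norms does not. On a sufficiently small polytope, $n+5$ norms suffice. Conversely, almost every polynomial of sufficiently high degree requires at least $n+1$. The bound $2n+5$ also holds for convex bodies with a nonsingular, positively curved polynomial boundary, and for their gauges and polar gauges.

**Key Words:** Minimum norm problem, convex polynomial, second-order cone, extended formulation, gauge program.

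**Running Header:** Counting Hidden Norms.

By a $k$-norm program we mean a problem

$$\begin{aligned}\text{NP}_k:\quad &\underset{y}{\text{minimize}} && c^Ty\\ &\text{subject to:} && \|C_iy+d_i\|\le e_i^Ty+g_i,\quad i=1,\dots,k,\\ &&& Ay\ge b,\end{aligned}$$

where the norm is Euclidean and the data are real. The minimum norm problem over a polytope is an instance of $\text{NP}_1$. A set *hides $k$ norms* if it is a projection of the feasible region of some $\text{NP}_k$. A function $f$ hides $k$ norms on a polytope $X$ if its epigraph $\{(x,t)\mid x\in X,\ t\ge f(x)\}$ does. Minimizing $f$ over $X$, under any further linear constraints, is then a $k$-norm program. Only $k$ is counted, and the matrices may have any finite size.

Freund [4] asked when a convex quadratic program is a minimum norm problem in disguise. This paper asks the corresponding question beyond degree two: how many norms are hidden in a convex polynomial program?

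One expects the answer to grow with the degree. The usual modeling rules [1] spend new norms as the formula for $f$ gets longer. Helton and Nie [7] obtained semidefinite representations of convex sets under positive curvature hypotheses. The closest results are those of Scheiderer. He proved that finitely many norms suffice for every closed convex semialgebraic set in the plane [11], and for every compact convex semialgebraic set with a Nash-smooth boundary of strictly positive curvature [12]. To our knowledge, no bound in terms of the dimension alone was known. Some hypothesis is needed even for finiteness, since no number of norms represents the $3\times3$ semidefinite cone (Fawzi [3]).

We prove that the degree is irrelevant when the Hessian is positive definite on $X$. Every such polynomial in $n$ variables hides $2n+5$ norms (Proposition 6), and locally $n+5$ (Proposition 3). Almost every such polynomial of high degree needs at least $n+1$ (Proposition 7). The worst-case number is thus determined asymptotically to within a factor of two, and locally to within an additive four. We do not determine it exactly, and we make no claim that the formulations have polynomial size.

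A *kernel* on $\Omega\subset R^n$ is a real function of $(x,z)\in\Omega\times\Omega$. For a scalar or vector function $u$, write $\Delta u=u(x)-u(z)$. In particular $\Delta x=x-z$. The kernel associated with $f$ is

$$D_f(x,z)=f(x)-f(z)-\nabla f(z)^T(x-z).$$

A *weight* is a kernel $\mu(x)\nu(z)$ with $\mu,\nu\ge0$, and $\mathcal P$ is the set of finite sums of weights. Given a list of $k$ weights $\mu_i(x)\nu_i(z)$, let $\mathcal C$ be the set of kernels

$$\sum_{i=1}^k\mu_i(x)\nu_i(z)\|\Delta Y_i\|^2+\sum_j a_j(x)b_j(z),\qquad a_j,b_j\ge0, \tag{1}$$

where the second sum is finite and the $Y_i$ are arbitrary maps into finite-dimensional Euclidean spaces. Concatenating such maps shows that $\mathcal C$ is a convex cone.

Our starting point is a form of the factorization theorem of Yannakakis [13] and of Gouveia, Parrilo and Thomas [6].

**Proposition 1.** If $D_f\in\mathcal C$ on the polytope $X$, for some list of $k$ weights, then $f$ hides $k$ norms on $X$.

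*Proof:* Let $D_f$ be given by (1). Take variables $x\in X$, $t$, $\alpha_0\ge0$, $\alpha_j\ge0$ and $(\sigma_i,u_i,\theta_i)$, subject to the $k$ inequalities

$$\|(2u_i,\ \sigma_i-\theta_i)\|\le\sigma_i+\theta_i .$$

These say that $\sigma_i,\theta_i\ge0$ and $\|u_i\|^2\le\sigma_i\theta_i$. For every $z\in X$, impose the linear equation

$$t-f(z)-\nabla f(z)^T(x-z)=\alpha_0+\sum_j\alpha_jb_j(z)+\sum_i\nu_i(z)\big(\sigma_i-2u_i^TY_i(z)+\theta_i\|Y_i(z)\|^2\big).$$

There are finitely many variables, so finitely many of these equations imply the rest. The right side is nonnegative, and the choice $z=x$ gives $t\ge f(x)$.

Conversely, if $t\ge f(x)$, a solution is given by $\alpha_0=t-f(x)$, $\alpha_j=a_j(x)$ and $(\sigma_i,u_i,\theta_i)=\mu_i(x)(\|Y_i(x)\|^2,Y_i(x),1)$. [X]

**Remark 1.** If $f(x)=\|Bx\|^2+q^Tx$, then $D_f=\|\Delta(Bx)\|^2$, and one weight suffices. In general, any number of squares can share a norm if they share a weight. We therefore look for a short list of weights that serves all polynomials.

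Let $\xi:\Omega\to R^m$ be a map with $\|\xi\|^2\le1/2$, and put

$$r=\|\xi\|,\qquad s=\sqrt{1-r^2},\qquad \lambda=(\xi,s).$$

Then $s\ge r$, and $\lambda$ lies on the unit sphere of $R^{m+1}$. Fix a simplex with vertices $p_1,\dots,p_{m+2}$ that contains this sphere, and let $\omega_i(z)$ be the barycentric coordinates of $\lambda(z)$. From now on, $\mathcal C$ refers to the $m+5$ weights

$$\omega_1(z),\dots,\omega_{m+2}(z),\quad r(x)r(z),\quad (s+r)(x)\,(s-r)(z),\quad (s-r)(x)\,(s+r)(z). \tag{2}$$

Since $\sum\omega_i=1$, every kernel $(\Delta u)^2$ lies in $\mathcal C$.

Write $G\preceq H$ if $H-G$ lies in $\mathcal C$ on every bounded subset of $\Omega$. Call a function $u$ *controlled* if $(\Delta u)^2\preceq M\|\Delta x\|^2$ for some constant $M$. Constants are controlled. The controlled functions form a vector space, because $(\Delta u+\Delta v)^2\preceq2(\Delta u)^2+2(\Delta v)^2$.

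The next proposition is the reason that the degree plays no role.

**Proposition 2.** If the coordinates of $\xi$ are controlled, then every polynomial in $\lambda$ is controlled.

*Proof:* Write $\xi=r\hat\xi$ with $\|\hat\xi\|=1$, so that $\|\Delta\xi\|^2=(\Delta r)^2+r(x)r(z)\|\Delta\hat\xi\|^2$. Substituting $r=\sin\vartheta$ and $s=\cos\vartheta$ gives

$$\|\Delta\xi\|^2-(\Delta s)^2=r(x)r(z)\|\Delta\hat\xi\|^2+\big(s(x)s(z)-r(x)r(z)\big)\big((\Delta r)^2+(\Delta s)^2\big). \tag{3}$$

The factor $s(x)s(z)-r(x)r(z)$ is the average of the last two weights in (2). Hence $(\Delta s)^2\preceq\|\Delta\xi\|^2$, and every coordinate of $\lambda$ is controlled.

By induction on the degree of a monomial, it remains to show the following: if $u$ and the coordinates of $V=u\lambda$ are controlled, then so are the entries of $W=u\lambda\lambda^T$. Using the Frobenius norm for matrices, define

$$Q_p=\|\Delta W\|^2-2(\Delta V)^T(\Delta W)p+2\,\Delta u\,(\Delta V)^Tp-(\Delta u)^2 .$$

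With $u=u(x)$, $u'=u(z)$ and $\sigma=\lambda(x)^T\lambda(z)$, we have

$$\begin{aligned}\|\Delta W\|^2&=u^2+u'^2-2uu'\sigma^2,\\ (\Delta V)^T(\Delta W)\lambda(z)&=u^2\sigma-uu'\sigma-uu'\sigma^2+u'^2,\\ (\Delta V)^T\lambda(z)&=u\sigma-u'.\end{aligned}$$

Thus $Q_{\lambda(z)}=0$. As $Q_p$ is affine in $p$, this means that

$$\sum_i\omega_i(z)\,Q_{p_i}=0. \tag{4}$$

For $M$ large, each of the expressions

$$Q_{p_i}-\tfrac12\|\Delta W\|^2+M\big(\|\Delta V\|^2+(\Delta u)^2\big)$$

is a positive semidefinite quadratic form in $(\Delta W,\Delta V,\Delta u)$. It therefore equals $\|\Delta Y_i\|^2$, where $Y_i$ is a linear image of $(W,V,u)$. Multiplying by $\omega_i(z)$, summing, and using (4), we obtain

$$\tfrac12\|\Delta W\|^2\preceq M\big(\|\Delta V\|^2+(\Delta u)^2\big).\qquad\text{[X]}$$

We will use three elementary facts. First, if $S=\sum_ju_j(x)v_j(z)$ is symmetric in $x$ and $z$ and vanishes on the diagonal $x=z$, then

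$$S=-\tfrac12\sum_j\Delta u_j\,\Delta v_j. \tag{5}$$

Second, for $|c|\le1$,

$$c\,\omega_i(z)\,\Delta u\,\Delta v\preceq(\Delta u)^2+(\Delta v)^2. \tag{6}$$

Third, for every polynomial $P$ there are polynomials $S_0,\dots,S_n$, symmetric in $x$ and $z$ and vanishing on the diagonal, such that

$$D_P=S_0+\sum_{l=1}^nz_lS_l. \tag{7}$$

Indeed, Taylor's formula gives $D_P=\sum_{i,j} g_{ij}\,\Delta x_i\,\Delta x_j$ with $g_{ij}$ polynomial in $x+z$ and $x-z$. The part of $g_{ij}$ that is even in $x-z$ is symmetric. The odd part is a combination, with symmetric coefficients, of the terms $x_l-z_l=(x_l+z_l)-2z_l$.

**Proposition 3.** Let $f$ be a polynomial on $R^n$ with $\nabla^2f(\bar x)$ positive definite. Then $\bar x$ has a neighborhood such that $f$ hides $n+5$ norms on every polytope in that neighborhood.

*Proof:* After an affine change of variables, $\bar x=0$ and $f$ is an affine function plus $\|x\|^2+\sum_{j\ge3}P_j$, with $P_j$ homogeneous of degree $j$. Take $\Omega=\{x\mid\|x\|^2\le1/2\}$ and $\xi(x)=x$.

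The functions $1$ and $z_l$ are linear combinations of the $\omega_i(z)$. By (7) and (5), $D_{P_j}$ is therefore a linear combination of kernels $\omega_i(z)\Delta u\,\Delta v$ with $u,v$ polynomials. Proposition 2 and (6) give $-D_{P_j}\preceq M\|\Delta x\|^2$. The kernel associated with $h^{-2}f(hx)$ is

$$\|\Delta x\|^2+\sum_{j\ge3}h^{j-2}D_{P_j},$$

which thus lies in $\mathcal C$ for small $h>0$. Apply Proposition 1. [X]

Covering a large polytope by such neighborhoods would use a number of norms that depends on $f$. We instead make all neighborhoods share the same norms, by taking $\xi$ periodic. The linear inequalities, represented by $\mathcal P$, now enter. Let $\zeta(t)$ be the distance from $t$ to the nearest integer. Say that a kernel has *finite rank* if on each bounded set it is a finite sum of products $a(x)b(z)$ of bounded functions.

**Proposition 4.**

(i) Let $G$ have finite rank and be bounded below by a positive constant on $A\times B$, where $A$ and $B$ are bounded. Then the kernel equal to $G$ on $A\times B$ and to $0$ elsewhere lies in $\mathcal P$.

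(ii) Let $\ell$ be an affine function, $N>0$ and $w=\zeta(N\ell)/N$. Then $(\Delta\ell)^2-(\Delta w)^2$ lies in $\mathcal P$ on bounded sets. In particular, $w$ is controlled.

(iii) If $u$ is controlled, so is $|u|$.

(iv) If $G$ has finite rank, $|G|\le1$, and $G=0$ whenever $\|x-z\|<1/2$, then $G\preceq64\|\Delta x\|^2$.

*Proof:* (i) Write $G=a(x)^Tb(z)$. Express $a(x)$ and $b(z)$ as convex combinations of the vertices of the cells of a cubical grid that contain them. Finitely many vertices occur. If the grid is fine, then $v^Tv'\ge0$ for every vertex $v$ used on $A$ and every vertex $v'$ used on $B$. Expanding the product proves the claim.

(ii) The function $(t-t')^2-(\zeta(Nt)-\zeta(Nt'))^2/N^2$ is nonnegative. On a product of two intervals of linearity it is affine in each variable, because the slopes of $\zeta$ are $\pm1$. It is therefore the bilinear interpolant of its four nonnegative corner values.

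(iii) With $u_\pm=\max(\pm u,0)$, we have

$$(\Delta u)^2-(\Delta|u|)^2=4u_+(x)u_-(z)+4u_-(x)u_+(z).$$

(iv) Let $w$ have coordinates $\zeta(Nx_l)/N$, with $N$ so large that $\|\Delta w\|^2\le1/32$. By (ii), $S=\|\Delta x\|^2-\|\Delta w\|^2$ lies in $\mathcal P$ on any bounded set. Partition that set into finitely many parts of diameter at most $1/8$. On a product of two parts where $G$ is not identically zero, $\|x-z\|\ge1/4$. There $64S-G\ge1$, and (i) applies. On the other products, $64S-G=64S$. Hence $G\preceq64S\preceq64\|\Delta x\|^2$. [X]

Now take $\Omega=R^n$, $m=2n$, and

$$\xi(x)=n^{-1/2}\big(\zeta(x_l),\ \zeta(x_l-\tfrac14)\big)_{l=1,\dots,n}.$$

Then $\|\xi\|^2\le1/2$, the coordinates of $\xi$ are controlled, and the $2n+5$ weights (2) are $Z^n$-periodic.

A *small cube* is a closed cube of side $1/4$ parallel to the axes. On an interval of length $1/4$, one of $\zeta(t)$ and $\zeta(t-\frac14)$ is affine. So on a small cube, each $z_l$ is a linear combination of the $\omega_i(z)$.

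Let $\mathcal L$ be the family of functions obtained from $1,x_1,\dots,x_n$ by linear combinations, products and absolute values. Let $\mathcal L(Q)$ consist of those members that vanish outside $Q$. For $\alpha\in Z^n$, write $u_\alpha(x)=u(x-\alpha)$.

**Proposition 5.** If $Q$ is a small cube and $u\in\mathcal L(Q)$, then for some $M$,

$$\sum_{\alpha\in Z^n}(\Delta u_\alpha)^2\preceq M\|\Delta x\|^2 .$$

*Proof:* Let $\mathcal V$ be the smallest vector space that contains the polynomials in $\xi$ and is closed under absolute values. Its members are bounded, and they are controlled by Propositions 2 and 4(iii).

The space $\mathcal V$ is also closed under products, by a standard argument. For $g\ge0$, the set $\{v\mid gv\in\mathcal V\}$ is a vector space closed under absolute values. If $g$ is a nonnegative polynomial in $\xi$, this set contains the polynomials in $\xi$, and hence $\mathcal V$. Subtracting constants shows that $\mathcal V$ is closed under multiplication by every polynomial in $\xi$. The same reasoning now applies to every nonnegative $g\in\mathcal V$.

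The point $(\zeta(t),\zeta(t-\frac14))$ traverses the boundary of a square once in each period. A continuous piecewise linear function on that boundary extends from the center to a piecewise linear function on the plane, which is a maximum of minima of affine functions [10]. So $\mathcal V$ contains every continuous piecewise linear function of a single $x_l$ with period one.

Let $I_l$ be the sides of $Q$, and let $J_l$ be the concentric intervals of length $1/2$. Choose such periodic functions $\pi_l$ and $\tau_l$ with $\pi_l(t)=t$ on $J_l$, $\tau_l=1$ on $I_l$, and $\tau_l=0$ outside $J_l+Z$. Then

$$U(x):=\sum_\alpha u_\alpha(x)=u\big(\pi_1(x_1),\dots,\pi_n(x_n)\big)\prod_l\tau_l(x_l)$$

lies in $\mathcal V$ and is controlled. The $u_\alpha$ have disjoint supports, so

$$\sum_\alpha(\Delta u_\alpha)^2=(\Delta U)^2+2\sum_{\alpha\ne\alpha'}u_\alpha(x)u_{\alpha'}(z).$$

The last kernel is bounded, has finite rank, and vanishes for $\|x-z\|<3/4$. Proposition 4(iv) completes the proof. [X]

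Call a kernel *local* if it is a finite linear combination of terms $\omega_i(z)\Delta u\,\Delta v$ with $u,v\in\mathcal L(Q)$, for a small cube $Q$. By Proposition 5, (6) and the periodicity of the $\omega_i$, each local kernel $G$ has a constant $M$ such that

$$\sum_{\alpha\in Z^n}c_\alpha\,G(x-\alpha,z-\alpha)\preceq M\,\sup_\alpha|c_\alpha|\ \|\Delta x\|^2 \tag{8}$$

for every bounded family of real numbers $c_\alpha$.

Let $\chi$ be a symmetric kernel that is a finite sum of products $a(x)b(z)$ with $a,b\in\mathcal L(Q)$. Then $\chi\,\Delta u\,\Delta v$ is local for all $u,v\in\mathcal L$, by (5). The kernel $\chi D_P$ is also local for every polynomial $P$. This follows from (7) and (5), because $z_l$ is a combination of the $\omega_i(z)$ wherever $\chi\ne0$.

We can now prove the main result. Its first step borrows from Nash [8] the device of writing a metric as a sum of rank-one terms and realizing each term by a rapid oscillation.

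**Proposition 6.** Let $X\subset R^n$ be a polytope, and let $f$ be a polynomial of any degree whose Hessian is positive definite on $X$. Then $f$ hides $2n+5$ norms on $X$.

*Proof:* Choose $\varepsilon>0$ so that $f_1=f-\varepsilon\|x\|^2$ still has a positive definite Hessian on $X$. For $h>0$, put $F(x)=h^{-2}f_1(hx)$. On $X/h$ we have $D_F\ge\delta\|\Delta x\|^2$, with $\delta>0$ independent of $h$. The kernel associated with $h^{-2}f(hx)$ is $D_F+\varepsilon\|\Delta x\|^2$. By Proposition 1, it suffices to show that this kernel lies in $\mathcal C$ on $X/h$ for small $h$.

*Step 1: An oscillating map.* The matrices $aa^T$, $a\in Z^n$, generate a dense convex subcone of the semidefinite cone. So each positive definite matrix is interior to a cone generated by finitely many of them. By compactness, one such cone contains $\frac12\nabla^2f_1(y)$ for all $y\in X$. Triangulating this cone gives finitely many vectors $a_j\in Z^n$ and continuous functions $\kappa_j$ with

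$$\tfrac12\nabla^2f_1(y)=\sum_j\kappa_j(y)^2a_ja_j^T,\qquad y\in X.$$

Extend $\kappa_j$ to $R^n$ by composing with the nearest-point projection onto $X$. It is then bounded and uniformly continuous.

For $\beta\in\frac1{24}Z^n$, let $\varphi_\beta(x)=\prod_l(1-24|x_l-\beta_l|)_+$. These functions lie in $\mathcal L$ and sum to one. Define

$$w_j=\zeta(Na_j^Tx)/N,\qquad Y_j=w_j\sum_\beta\kappa_j(h\beta)\varphi_\beta,\qquad E=D_F-\sum_j(\Delta Y_j)^2 .$$

Fix the integer $N$, independently of $h$, so large that $\sum_j(\Delta Y_j)^2\le\delta/(2\cdot24^2)$. Since $E\preceq D_F$, it is enough to show that $E+\varepsilon\|\Delta x\|^2\in\mathcal C$ on $X/h$. We split $E$ as $\sum_{\beta,\gamma}\varphi_\beta(x)\varphi_\gamma(z)E$.

*Step 2: Distant pairs.* If $\|\beta-\gamma\|_\infty\ge3/24$, the supports of $\varphi_\beta$ and $\varphi_\gamma$ are at least $1/24$ apart. For points $x,z$ of $X/h$ in these supports, $E\ge\delta/(2\cdot24^2)$. By Proposition 4(i), $\varphi_\beta(x)\varphi_\gamma(z)E\in\mathcal P$.

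*Step 3: Nearby pairs.* The remaining terms add up to $\sum_\beta\chi_\beta E$, where

$$\chi_\beta=\tfrac12\sum_{\|\gamma-\beta\|_\infty\le2/24}\big(\varphi_\beta(x)\varphi_\gamma(z)+\varphi_\gamma(x)\varphi_\beta(z)\big).$$

Only those $\beta$ for which the support of $\varphi_\beta$ meets $X/h$ are needed. The kernel $\chi_\beta$ is symmetric, and its factors lie in $\mathcal L(Q_\beta)$, where $Q_\beta$ is the small cube centered at $\beta$.

Freezing the coefficients at $\beta$ gives

$$E_\beta=\sum_j\kappa_j(h\beta)^2\big((a_j^T\Delta x)^2-(\Delta w_j)^2\big).$$

By Proposition 4(ii), $\chi_\beta E_\beta\in\mathcal P$. It remains to absorb the error $R=\sum_\beta\chi_\beta(E-E_\beta)$.

*Step 4: The error.* Put $P_\beta=F-\sum_j\kappa_j(h\beta)^2(a_j^Tx)^2$. On $Q_\beta\times Q_\beta$,

$$E-E_\beta=D_{P_\beta}+\sum_{j,\gamma,\gamma'}\big(\kappa_j(h\beta)^2-\kappa_j(h\gamma)\kappa_j(h\gamma')\big)\,\Delta(\varphi_\gamma w_j)\,\Delta(\varphi_{\gamma'}w_j),$$

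where $\gamma$ and $\gamma'$ run over the grid points in $Q_\beta$. The functions $\varphi_\gamma w_j$ lie in $\mathcal L$. The coefficients in the sum tend to zero with $h$, uniformly in $\beta$.

Expand $P_\beta$ in monomials in $x-\beta$. The affine terms do not affect $D_{P_\beta}$. The quadratic coefficients are $O(h)$, by the choice of the $\kappa_j$ and because $h\beta$ is within $O(h)$ of $X$. The coefficients of degree $d\ge3$ are $O(h^{d-2})$.

The $w_j$ are $Z^n$-periodic, and $\beta$ takes only $24^n$ values modulo $Z^n$. Hence there are finitely many local kernels $G$, independent of $h$, such that

$$R=\sum_G\sum_{\alpha\in Z^n}c_{G,\alpha}\,G(x-\alpha,z-\alpha),$$

and $\sup|c_{G,\alpha}|\to0$ as $h\to0$. By (8), $-R\preceq\varepsilon\|\Delta x\|^2$ for small $h$. [X]

We turn to necessary conditions. The next proposition shows that the linear growth in $n$ cannot be avoided, however small the polytope.

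**Proposition 7.** Let $d>(n+2)(n+3)$. Among the polynomials of degree at most $d$ on $R^n$, those that hide $n$ norms on some polytope with nonempty interior lie in a set of measure zero.

*Proof:* Suppose that $f$ hides $k$ norms on such a polytope $X$. The constraints say that an affine function $a(y)$ lies in the product of $k$ Lorentz cones and an orthant. Replace this product by its smallest face that contains all feasible values of $a(y)$, and restrict $y$ to the affine subspace mapped into the span of that face. The proper faces of a Lorentz cone are rays or the origin. So we may assume strict feasibility without increasing $k$.

For $z$ in the interior of $X$, the affine function $t-f(z)-\nabla f(z)^T(x-z)$ has minimum zero on the feasible region. By conic duality [1], it equals the pairing of $a(y)$ with some element $b(z)$ of the dual cone. Choosing a feasible point over $(x,f(x))$ gives

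$$D_f(x,z)=\sum_{i=1}^k[a_i(x),b_i(z)]+\sum_j\bar a_j(x)\bar b_j(z).$$

Here $[\cdot,\cdot]$ is the Lorentz form, $a_i$ and $b_i$ lie in the $i$-th Lorentz cone, and $\bar a_j,\bar b_j\ge0$. The choices can be made semialgebraically, and are then analytic on some ball [2]. Shrink the ball so that each of them is either identically zero or nowhere zero.

Every term is nonnegative, and so vanishes at $x=z$. The last sum is therefore identically zero. In each remaining term, $a_i(z)$ lies on the boundary of its cone and $b_i(z)=\rho_i(z)a_i(z)$ with $\rho_i>0$. Thus

$$D_f(x,z)=\sum_i\rho_i(z)\,[a_i(x),a_i(z)], \tag{9}$$

with at most $k$ terms.

Now let $k\le n$. The ratios $\rho_i/\rho_1$, $i\ne1$, are fewer than $n$ semialgebraic functions on an $n$-dimensional ball. So they are all constant on some infinite set $\Gamma$. With $\tau=1/\rho_1$, the kernel $\tau(z)D_f(x,z)$ is symmetric on $\Gamma$. (If (9) has no terms, take $\tau=1$.)

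For a triple $(z,t,p)\in R^n\times R\times R^n$, put

$$v=(1,z,t),\qquad g=(p^Tz-t,\,-p,\,1),$$

so that $v^Tg=0$. Let $v(z)$ and $g(z)$ correspond to $(z,f(z),\nabla f(z))$. Then $D_f(x,z)=v(x)^Tg(z)$. The symmetry says that the symplectic form $v^Tw'-v'^Tw$ vanishes on the span of the vectors $(v(z),\tau(z)g(z))$, $z\in\Gamma$. This span lies in a Lagrangian subspace $\Lambda$, that is, a maximal subspace on which the form vanishes. Such subspaces have dimension $n+2$, and they form an algebraic family of dimension $L=(n+2)(n+3)/2$.

Let $J(\Lambda)$ be the set of triples for which $(v,\tau g)\in\Lambda$ for some $\tau>0$. We claim that $\dim J(\Lambda)\le n$. It is a semialgebraic image of a subset of

$$\{(v,w)\in\Lambda\mid v_1=1,\ v^Tw=0\}.$$

If $v^Tw$ is not identically zero on $\Lambda$, this set has dimension at most $n$. Otherwise, polarization gives $v^Tw'=0$ for all $(v,w),(v',w')\in\Lambda$. Then $\Lambda=S\times S^\perp$ for a subspace $S$. In this case the set has dimension at most $n+1$, and it is invariant under positive scaling of $w$, which does not change the triple. This proves the claim.

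We have shown that $(z,f(z),\nabla f(z))\in J(\Lambda)$ for some $\Lambda$ and for $L+1$ distinct points $z$. Since $d\ge2L+1$, values and gradients can be prescribed arbitrarily at any $L+1$ distinct points. Prescribing them thus imposes $(L+1)(n+1)$ independent linear conditions on $f$. If the space of polynomials has dimension $T$, then $f$ lies in a fixed semialgebraic set of dimension at most

$$L+(L+1)n+T-(L+1)(n+1)=T-1.\qquad\text{[X]}$$

**Remark 2.** The polynomials of degree at most $d$ with a positive definite Hessian on $X$ form a nonempty open set. So if $X$ has nonempty interior and $d>(n+2)(n+3)$, the least number of norms is between $n+1$ and $2n+5$ for almost all of them.

In the minimum norm problem, the norm can be exchanged for its square. The following example shows that the norm inequalities in Proposition 6 cannot be exchanged for convex quadratic inequalities, no matter how many are allowed.

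**Example 1.** Let $f(x)=x^3$ and $X=[1,2]$. Suppose that the epigraph has a formulation with linear and convex quadratic inequalities. A constraint $\|u\|^2\le\sigma$ is the norm inequality of Proposition 1 with $\theta=1$. On some interval, (9) then takes the form

$$(x-z)^2(x+2z)=\sum_i\rho_i(z)\|Y_i(x)-Y_i(z)\|^2,\qquad\rho_i>0,$$

with $Y=(Y_i)$ analytic and semialgebraic. For fixed $z$ this is a polynomial equation in $(x,Y)$. It therefore holds on the whole irreducible algebraic curve that contains the arc $(x,Y(x))$.

That curve has no real point with $x<-4$, and exactly one real point over each $z$ in the interval. But nonreal points occur in conjugate pairs, so the number of real points over $x$ has the same parity for all but finitely many $x$. This is a contradiction.

## An Application to Gauges and Their Polars

A gauge program [5] minimizes the gauge $\gamma_K(x)=\min\{\theta\ge0\mid x\in\theta K\}$ of a convex body $K$ under linear constraints. Its gauge dual minimizes the polar gauge $\gamma_K^\circ(p)=\max_{x\in K}p^Tx$. Under the following hypotheses, both are $(2n+5)$-norm programs.

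**Proposition 8.** Let $K\subset R^n$ be a compact convex set with $0$ in its interior. Suppose that a polynomial $G$ is negative in the interior of $K$. Suppose also that at every boundary point $G=0$, $\nabla G\ne0$, and $\nabla^2G$ is positive definite on the tangent hyperplane. Then $K$, the epigraph of $\gamma_K$, and the epigraph of $\gamma_K^\circ$ each hide $2n+5$ norms.

*Proof:* The boundary is smooth and positively curved, so $\gamma_K^2$ is smooth with a positive definite Hessian away from the origin. For small $\delta>0$, the function $\delta(1+\|x\|^2)$ is larger than $\gamma_K^2$ near the origin and smaller near the boundary of $K$. Take a smooth regularized maximum of these two functions and subtract one. This gives a smooth function $\psi$ near $K$, with a positive definite Hessian, that equals $\gamma_K^2-1$ near the boundary.

The quotient $\psi/G$ extends to a smooth positive function on a neighborhood of $K$. Choose a polytope $X\supset K$ in that neighborhood. Approximate $\psi/G$ on $X$, together with its first two derivatives, by a polynomial $P$. For a close approximation, $P>0$ on $X$ and $f=PG$ has a positive definite Hessian there. Since $K=\{x\in X\mid f(x)\le0\}$, Proposition 6 gives a formulation of $K$.

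Multiply every constant term in this formulation by a new variable $\theta\ge0$. For $\theta>0$ the result describes $\theta K$. For $\theta=0$ it forces $x=0$, because $K$ is bounded. This is a formulation of the epigraph of $\gamma_K$.

Finally, make the formulation of $K$ strictly feasible as in Proposition 7. By conic duality, $\gamma_K^\circ(p)\le t$ if and only if the affine function $t-p^Tx$ equals the pairing of $a(y)$ with some $b$ in the dual cone. This condition consists of linear constraints and at most $2n+5$ norm inequalities in $(p,t,b)$. [X]

**Remark 3.** Consider a pointed closed hyperbolicity cone in $R^{n+1}$ whose defining polynomial has nonzero gradient at every nonzero boundary point. Netzer and Sanyal [9] showed that a compact base of such a cone satisfies the curvature condition above. By Proposition 8, the cone hides $2n+5$ norms, whatever the degree of the polynomial. Scheiderer's finiteness theorem [12] also covers Nash-smooth boundaries on which the defining polynomial is singular. We do not claim the bound $2n+5$ in that generality.
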